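\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EXC}{\mathbin{\smallsetminus}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Worst Case of the Scope Grammar:\\ Alternation Maximizes the Reading Classes of a Positive Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that joins $n$ distinct conditions by $\wedge$ and $\vee$ without brackets, called a \emph{positive skeleton}, can be read in several logically inequivalent ways. Turaev determined their number $a(n)$ when the two connectives alternate, and conjectured from computations for small $n$ that no positive skeleton has more. We prove this conjecture for every $n$, in a stronger form. If $d$ pairs of consecutive connectives are equal, then the number of inequivalent readings lies between $(2/7)^d\,a(n)$ and $(34/35)^{\lceil d/3\rceil}\,a(n)$. The alternating skeletons are therefore the only maximizers. The worst case has order $\rho^n n^{-3/2}$ with $\rho=((1+\sqrt5)/2)^{5/2}\approx3.330$, where the general upper bound had been the Catalan number, of base $4$. The proof represents the inequivalent readings by noncrossing arc diagrams, splits their count at a repeated connective, and selects the place of the split by averaging against a positive semidefinite kernel. As a consequence, the alternating descent sets are the most frequent ones among separable permutations. We also show that the worst case becomes the large Schr\"oder number when arbitrarily many negation tokens are allowed.
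\end{abstract}

\section{Introduction}\label{sec:intro}

A program that translates a written rule into logic must decide how the connectives of the rule are grouped, and the text seldom says. One response is to list every grouping and keep one formula for each Boolean function that arises. The cost of reviewing such a list depends on its length, so one wants to know how long it can be for a rule of a given size.

Turaev \cite{turaev} posed this question for the \emph{scope grammar}. Its derivation trees are the \emph{readings} of an unbracketed \emph{skeleton} $w$, and $R(w)$ denotes the set of their classes under logical equivalence. On five atoms, for instance, the connective words ${\wedge}{\wedge}{\vee}{\vee}$, ${\wedge}{\vee}{\vee}{\wedge}$ and ${\wedge}{\vee}{\wedge}{\vee}$ have $14$ readings each, which fall into $6$, $8$ and $10$ classes. Turaev gave a recurrence for $|R(w)|$ when $w$ is \emph{positive}, meaning that it joins distinct atoms by $\wedge$ and $\vee$ only. He showed that the count $a(n)$ of the alternating word on $n$ atoms grows with base $\rho=\varphi^{5/2}$, where $\varphi$ is the golden ratio. He also checked that this word is the worst case up to fifteen atoms, and checked a sufficient inequality on increments up to sixteen. The statement for all $n$ is the first open problem of \cite{turaev}. Without it, $\rho$ describes a single family, and the bound available for a general word is the Catalan number $C_{n-1}$.

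The difficulty is that one more alternation can lower the count: ${\wedge}{\wedge}{\vee}{\vee}{\vee}$ has $10$ classes and ${\wedge}{\wedge}{\vee}{\wedge}{\wedge}$ has $9$ \cite{turaev}. We therefore compare a word only with shorter words. Every pair of equal consecutive connectives yields such a comparison, and although a given pair may yield a poor bound, the average over all pairs is good. Our contributions are the following.
\begin{enumerate}[nosep,topsep=2pt]
\item We prove an identity that splits the class count of a positive skeleton at any repeated connective, and we bound its correction terms (Lemmas~\ref{lem:split} and~\ref{lem:defic}).
\item For a positive skeleton on $n$ atoms with $d$ pairs of equal consecutive connectives, we prove (Theorem~\ref{thm:main})
\[
(2/7)^{d}\,a(n)\ \le\ |R(w)|\ \le\ (34/35)^{\lceil d/3\rceil}\,a(n).
\]
This settles the maximality conjecture, identifies all maximizers, and characterizes the words that come close (Corollary~\ref{cor:worst}). The proof needs no machine computation.
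\item We deduce the analogue, for separable permutations, of the theorem of Niven and de Bruijn on descent sets (Corollary~\ref{cor:sep}).
\item We determine the worst case of the full grammar, with exceptions and arbitrarily many negation tokens (Proposition~\ref{prop:full}).
\end{enumerate}
Sections~\ref{sec:related} and~\ref{sec:prelim} review earlier work and state the results we import. Section~\ref{sec:arcs} develops the splitting identity, and Section~\ref{sec:alt} collects estimates for the alternating count. Section~\ref{sec:worst} proves the main theorem, Section~\ref{sec:beyond} leaves the positive fragment, and Section~\ref{sec:concl} lists open problems.

\section{Related work}\label{sec:related}

\paragraph{Bracketings modulo equivalence.}
The closest work is \cite{turaev}, from which we take the problem, a recurrence, and the generating function of $a(n)$. As reported there, Burstein had recorded the interpretation of this sequence by alternating unions and intersections in the OEIS \cite{oeis}. For a single binary operation, the numbers of inequivalent bracketings form the associative spectrum of Cs\'ak\'any and Waldhauser \cite{cw}. They showed that no two bracketings of a chain of implications are equivalent; see also \cite{cy}.

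\paragraph{Descent sets of permutations.}
Niven \cite{niven} and de Bruijn \cite{debruijn} proved that the alternating descent sets are the most frequent among all permutations of a given length. The canonical bracketings of \cite{turaev} are the di-sk trees of Fu, Lin and Zeng \cite{flz}, which encode separable permutations through a bijection going back to Shapiro and Stephens \cite{ss}. The maximality conjecture is thus the question of Niven and de Bruijn for that class. Alternating separable permutations can be enumerated by the method of Brignall, Huczynska and Vatter \cite{bhv}, but we know of no earlier proof that their descent classes are the largest.

\paragraph{Noncrossing diagrams and positivity.}
Kemp, Mahlburg, Rattan and Smyth \cite{kmrs} bound the number of noncrossing perfect matchings that join unequal letters of a binary word, in terms of its length and number of runs. Every arc of such a matching has odd length, so the alternating word admits all of them. Our diagrams may have arcs of even length, and no such inclusion holds. Two tools that we use are classical. Lemma~\ref{lem:refl} is an elementary case of reflection positivity \cite{fils}. Lemma~\ref{lem:light} uses the discrete form of P\'olya's convexity criterion for positive definiteness \cite{polya}, in the spirit of the principle that a convex repulsion on a line favors even spacing \cite{hubbard}.

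\section{Preliminaries}\label{sec:prelim}

The scope grammar has the rules
\[
S\to S\,\|\,S\mid F,\qquad F\to F\wedge F\mid F\vee F\mid F\EXC F\mid\neg F\mid \text{atom}.
\]
The sentence boundary $\|$ means conjunction, and the exception $f\EXC g$ means $f\wedge\neg g$. A skeleton is a string generated by this grammar. Two of its readings lie in the same \emph{reading class} when they compute the same Boolean function.

Until Section~\ref{sec:beyond} all skeletons are positive. We identify a positive skeleton on $n=m+1$ atoms with its word $w=o_1\cdots o_m\in\{\wedge,\vee\}^m$, and we write $r(w)=|R(w)|$, which is $1$ for the empty word. The connective dual to $x$ is $\bar x$. A \emph{repeat} of $w$ is an index $t<m$ with $o_t=o_{t+1}$, and $d(w)$ is the number of repeats. The word is \emph{alternating} when $d(w)=0$.

\begin{proposition}[{Canonical bracketings, \cite[Lemma 7.10 and Proposition 7.11]{turaev}}]\label{prop:canon}
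The reading classes of $w$ correspond bijectively to the bracketings of $w$ in which no node carries the same connective as its right child. Moreover, for $x\in\{\wedge,\vee\}$,
\begin{equation}\label{eq:append}
r(wx)=r(w)+\sum_{k:\ o_k\ne x}r(o_1\cdots o_k)\,r(o_{k+1}\cdots o_m).
\end{equation}
\end{proposition}

It is convenient to index the alternating count by connectives, so we put $A_m=a(m+1)$. The values $A_0,\dots,A_7$ are $1,1,2,4,10,24,66,172$.

\begin{proposition}[{Alternating count, \cite[Theorem 7.8]{turaev}}]\label{prop:gf}
The series $E=\sum_{j\ge0}A_{2j}X^j$ satisfies
\[
E=1+X(E^2+E^3),\qquad E^2=\sum_{j\ge0}A_{2j+1}X^j .
\]
Furthermore $a(n)\sim c_n\,\rho^n n^{-3/2}$, where $\rho=\varphi^{5/2}$ and $c_n>0$ depends only on the parity of $n$.
\end{proposition}

Comparing coefficients gives, for $m\ge1$,
\begin{equation}\label{eq:conv}
\sum_{\substack{0\le k\le m-1\\ k\text{ even}}}A_kA_{m-1-k}=
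\begin{cases}A_m,& m\text{ odd},\\ A_m-A_{m-1},& m\text{ even}.\end{cases}
\end{equation}

\section{Arc diagrams and repeated connectives}\label{sec:arcs}

Recurrence \eqref{eq:append} works at the end of a word. To work in its interior we use a different picture of a reading class, suggested by the standard correspondence between binary trees and noncrossing partitions.

\begin{definition}[Diagram]
An \emph{arc} on $w$ is a pair $(i,j)$ of positions with $i<j$ and $o_i\ne o_j$. It \emph{leaves} $i$ and \emph{enters} $j$. A \emph{diagram} on $w$ is a set of arcs such that at most one arc leaves each position, at most one enters each position, and no two arcs $(i,j)$, $(i',j')$ satisfy $i<i'<j<j'$.
\end{definition}

A position may be both entered and left. The positions strictly inside an arc are joined only to one another.

\begin{lemma}[Diagrams count classes]\label{lem:diag}
The number of diagrams on $w$ is $r(w)$.
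\end{lemma}
\begin{proof}
The empty word has one diagram. A diagram on $wx$ in which no arc enters the last position is a diagram on $w$. Otherwise that arc leaves some $k$ with $o_k\ne x$, and the remaining arcs form an arbitrary diagram on $o_1\cdots o_k$ and an arbitrary diagram on $o_{k+1}\cdots o_m$. The number of diagrams therefore obeys \eqref{eq:append}.
\end{proof}

\begin{lemma}[Reflection]\label{lem:refl}
For all $i,j\ge0$ we have $A_{i+j}^2\le A_{2i}A_{2j}$.
\end{lemma}
\begin{proof}
Let $u^*$ be the word $u$ reversed and dualized. A \emph{half-diagram} on $u$ is a diagram together with a set of marked positions, none of which is the left end of an arc or lies strictly inside an arc. Let $f_u(s)$ count the half-diagrams whose marked positions spell the word $s$. In a diagram on $uv$, the arcs from $u$ to $v$ are nested. Replace them by marks at their ends and mirror the right part. This gives half-diagrams on $u$ and $v^*$ that spell the same word, and every such pair arises exactly once. Hence $r(uv)=\sum_s f_u(s)f_{v^*}(s)$, and the Cauchy--Schwarz inequality gives $r(uv)^2\le r(uu^*)\,r(v^*v)$. If $uv$ is alternating, so are $uu^*$ and $v^*v$.
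\end{proof}

For the rest of this section fix a repeat $t$ of $w$, and write $w=u\,x\,x\,v$ with $|u|=t-1$. Let $w^-=u\,x\,v$. In a diagram on $w^-$, the \emph{cover} of $t$ is the innermost arc $(i,j)$ with $i<t<j$, if there is one. We call the diagram
\begin{itemize}[nosep,topsep=2pt]
\item \emph{right-deficient} if no arc leaves $t$ and $t$ has no cover whose right end carries $\bar x$;
\item \emph{left-deficient} if no arc enters $t$ and $t$ has no cover whose left end carries $\bar x$.
\end{itemize}
Let $N_R$ and $N_L$ count the diagrams of these two kinds. Summing over the occurrences of $\bar x$ on either side of the repeat, put
\[
\Sigma_R=\sum_{v=z\bar xv'}r(z)\,r(u\,x\,\bar x\,v'),\qquad
\Sigma_L=\sum_{u=u'\bar xz}r(z)\,r(u'\,\bar x\,x\,v).
\]

\begin{lemma}[Splitting at a repeat]\label{lem:split}
We have $r(w)\ge r(w^-)$ and
\[
r(w)=\Sigma_L+\Sigma_R-r(w^-)+N_L+N_R .
\]
\end{lemma}
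\begin{proof}
Let $P_R$ count the diagrams on $w$ in which an arc leaves $t$, and $P_L$ those in which an arc enters $t+1$. No diagram has both properties, because $(t,t+1)$ is not an arc and two such arcs would cross. Merging the positions $t$ and $t+1$ maps the diagrams with neither property bijectively onto the diagrams on $w^-$. Thus
\[
r(w)=r(w^-)+P_L+P_R .
\]
By mirror symmetry it remains to prove that $\Sigma_R=P_R+r(w^-)-N_R$.

The sum $\Sigma_R$ counts triples consisting of a factorization $v=z\bar xv'$, a diagram $\alpha$ on $z$, and a diagram $\beta$ on $ux\bar xv'$. Call the displayed $\bar x$ the \emph{pivot}. We sort the triples into three kinds.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item \emph{An arc of $\beta$ leaves $t$.} Insert $xz$ before the pivot, with $\alpha$ drawn on $z$. If the arc leaving $t$ ends beyond the pivot, then no arc enters the pivot, and we add an arc from the new $x$ to the pivot. In either case the result is a diagram on $w$ with an arc $(t,j)$. Conversely, in any such diagram no arc enters $t+1$. The pivot is recovered as the end of the arc leaving $t+1$ if there is one, and as $j$ otherwise. The positions strictly between $t+1$ and the pivot are joined only to one another, so $\alpha$ and $\beta$ are recovered too. There are $P_R$ triples of this kind.
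\item \emph{No arc of $\beta$ leaves $t$ or enters the pivot.} Insert $z$ with $\alpha$ before the pivot, and add an arc from $t$ to the pivot. This produces, once each, the diagrams on $w^-$ in which an arc leaves $t$.
\item \emph{No arc of $\beta$ leaves $t$, but one enters the pivot.} Insert $z$ with $\alpha$ before the pivot. The arc entering the pivot is then the cover of $t$. Conversely, suppose that in a diagram on $w^-$ no arc leaves $t$, and that the cover of $t$ ends at a position $j$ carrying $\bar x$. Since the cover is innermost, the positions strictly between $t$ and $j$ are joined only to one another. So each such diagram is produced exactly once.
\end{enumerate}
Kinds (ii) and (iii) together give exactly the diagrams on $w^-$ that are not right-deficient.
\end{proof}

\begin{lemma}[Bounding the correction]\label{lem:defic}
For every repeat,
\begin{equation}\label{eq:plain}
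r(w)\le\Sigma_L+\Sigma_R+r(u)\,r(v).
\end{equation}
If $u$ ends with $\bar x$ and $v$ begins with $\bar x$, then also
\begin{equation}\label{eq:sharp}
r(w)\le\Sigma_L+\Sigma_R-\tfrac12\,r(w^-)+2\,r(u)\,r(v).
\end{equation}
\end{lemma}
\begin{proof}
One end of every cover carries $\bar x$. A diagram on $w^-$ is therefore deficient on both sides exactly when $t$ meets no arc and has no cover. Call these diagrams \emph{bare}; there are $r(u)r(v)$ of them. Hence $N_L+N_R\le r(w^-)+r(u)r(v)$, and Lemma~\ref{lem:split} gives \eqref{eq:plain}.

Under the additional hypothesis, $(t-1,t)$ and $(t,t+1)$ are arcs on $w^-$. Group together the diagrams on $w^-$ that agree apart from these two arcs. A group is \emph{left-free} if no arc other than $(t-1,t)$ leaves $t-1$ or enters $t$, and \emph{right-free} in the mirror situation.

In a left-free group the arc $(t-1,t)$ can be added or removed at will. Half of the diagrams of the group contain it, so at most half are left-deficient. In any other group, either some arc enters $t$ in every diagram, or a longer arc leaves $t-1$. Such an arc is the cover of $t$, and its left end carries $\bar x$. In both cases no diagram of the group is left-deficient. The same statements hold on the right.

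A group therefore contributes at most half its size to $N_L+N_R$, unless deficiencies of both kinds occur in it. In that event it is free on both sides and $t$ has no cover. It then has four diagrams, exactly one of them bare, and contributes $4$, which exceeds half its size by $2$. Hence $N_L+N_R\le\frac12r(w^-)+2r(u)r(v)$, which gives \eqref{eq:sharp}.
\end{proof}

For example, $w={\wedge}{\vee}{\wedge}{\wedge}{\vee}$ has $\Sigma_L=\Sigma_R=r(w^-)=10$, $N_L=5$ and $N_R=4$. So $r(w)=19$, and \eqref{eq:sharp} is an equality.

\section{Estimates for the alternating count}\label{sec:alt}

The induction in the next section replaces every count in Lemma~\ref{lem:defic} by an alternating count. We prepare the inequalities that this requires.

\begin{lemma}[Consecutive values]\label{lem:ratio}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep,topsep=2pt]
\item $2A_{k-1}\le A_k\le\frac72A_{k-1}$ for $k\ge2$.
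\item $A_{k-1}A_{k+1}\le\frac54A_k^2$ for odd $k\ge3$.
\item $4A_k\le A_{k+1}+4A_{k-1}$ for even $k\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lower bound in (a) follows from \eqref{eq:append} by keeping only the last term of the sum.

Let $\theta=X\,d/dX$. Solving the equation of Proposition~\ref{prop:gf} for $X$ and differentiating gives
\[
X=\frac{E-1}{E^2(E+1)},\qquad \theta E=-\frac{E(E^2-1)}{2(E^2-E-1)} .
\]
Substitution yields
\[
(6E-10+2XE)\,\theta E=-(3E+1)(E-1),\qquad
(2-10XE-6X)\,\theta E=-\frac{(E-3)(E-1)}{E},
\]
and these rearrange to
\[
\begin{gathered}
3(\theta+1)E^2-(10\theta+2)E+X\theta(E^2)=1,\\
(2\theta+1)E-X(5\theta+3)E^2-3X(2\theta+1)E=1 .
\end{gathered}
\]
In terms of $y_k=A_k/A_{k-1}$, their coefficients say that
\[
\begin{aligned}
3(k+1)\,y_k&=10k-6-(k-3)/y_{k-1}&&(k\ge3\text{ odd}),\\
2(k+1)\,y_k&=5k-4+6(k-1)/y_{k-1}&&(k\ge2\text{ even}).
\end{aligned}
\]
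Since $y_{k-1}\ge1$, the first line gives $\frac{3k-1}{k+1}\le y_k<\frac{10}3$ for odd $k\ge3$. For even $k\ge4$ the second line then gives
\[
2(k+1)\,y_k\le5k-4+\frac{6k(k-1)}{3k-4}\le7k-3 .
\]
Together with $y_2=2$, this completes (a). For odd $k\ge3$ the same bounds give
\[
\frac{y_{k+1}}{y_k}\le\frac{(7k+4)(k+1)}{(2k+4)(3k-1)}\le\frac54,
\]
the last step being equivalent to $(k-3)(k+6)\ge0$. This is (b).

Finally, $XE^2=(E-1)/(E+1)$ implies $(1+4X)E^2-4E+3=XE^2(E-1)^2$. The right side has nonnegative coefficients, which proves (c).
\end{proof}

The sequence $A_k$ oscillates with the parity of $k$ and is not log-convex. We smooth it by defining, for $k\ge1$,
\[
e_1=1,\qquad e_k=A_k\quad(k\text{ even}),\qquad e_k=\sqrt{A_{k-1}A_{k+1}}\quad(k\ge3\text{ odd}).
\]

\begin{lemma}[Log-convex envelope]\label{lem:env}
Let $\kappa=\sqrt5/2$. Then $A_k\le e_k\le\kappa A_k$ for $k\ge1$, and $e_k^2\le e_{k-1}e_{k+1}$ for $k\ge2$. Consequently, for $\beta,\gamma>0$ and $m\ge4$,
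\begin{equation}\label{eq:amgm}
\beta\,e_{m-2}-\gamma\,e_{m-3}\le\frac{\beta^2}{4\gamma}\,e_{m-1}.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $e_k$ need proof only for odd $k\ge3$, where they follow from Lemma~\ref{lem:refl} and Lemma~\ref{lem:ratio}(b). Log-convexity is an equality at odd $k$, and at $k=2$ it reads $4\le\sqrt{20}$. At even $k\ge4$ it is equivalent to $A_k^2\le A_{k-2}A_{k+2}$, which is again Lemma~\ref{lem:refl}. For \eqref{eq:amgm}, bound $e_{m-2}$ by $\sqrt{e_{m-1}e_{m-3}}$ and apply the inequality of arithmetic and geometric means.
\end{proof}

\section{The worst case of the positive fragment}\label{sec:worst}

The proof has two parts. We attach a \emph{load} to every repeat and show that some repeat has load below $A_m$ (Lemma~\ref{lem:light}). We then show by induction that the load bounds the class count (Theorem~\ref{thm:main}).

Let $w=o_1\cdots o_m$ with $m\ge5$. Put $\sigma_j=1$ if $o_j=\wedge$ and $\sigma_j=-1$ if $o_j=\vee$. We close the word into a cycle of length $N=m+2$ by adding two \emph{virtual} positions of opposite signs,
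\[
\sigma_0=-\sigma_1,\qquad \sigma_{m+1}=\sigma_1,
\]
and we read the indices of $\sigma$ modulo $N$. For $1\le l\le m$ let
\[
K(l)=A_{l-1}A_{m-l},\qquad\text{so that}\qquad K(l)=K(m+1-l).
\]

\begin{definition}[Load]
For a repeat $t$ of $w$, let $S_t=\{\,l:\ 1\le l\le m,\ \sigma_{t+1+l}\ne\sigma_t\,\}$. The \emph{load} of $t$ is
\[
\Psi_t=\sum_{l\in S_t}K(l)-
\begin{cases}\frac12A_{m-1},&\text{if }1,m\in S_t,\\ 0,&\text{otherwise.}\end{cases}
\]
\end{definition}

As $l$ runs from $1$ to $m$, the index $t+1+l$ visits every position of the cycle except $t$ and $t+1$. The values $l=1$ and $l=m$ give the two neighbors of this pair.

\begin{lemma}[A light repeat]\label{lem:light}
If $m\ge5$ and $d=d(w)\ge1$, then some repeat $t$ of $w$ has $\Psi_t\le A_m-\frac1{10}A_{m-1}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a convex majorant.} For $2\le l\le m-1$ let $H(l)=e_{l-1}e_{m-l}$. By Lemma~\ref{lem:env}, $H\ge K$ on this range, and $H$ is log-convex and hence convex. It is also symmetric under $l\mapsto m+1-l$, so $H(2)\ge H(3)$. Extend $H$ linearly at both ends to $-1\le l\le m+2$. The extension is positive, convex and symmetric. Since $H(2)=e_{m-2}$ and $H(3)=2e_{m-3}$,
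\begin{equation}\label{eq:H1}
H(1)=2e_{m-2}-2e_{m-3}\le\tfrac12A_{m-1}.
\end{equation}
For odd $m$ the inequality is \eqref{eq:amgm}. For even $m$ it follows from $e_{m-3}\ge A_{m-3}$ and Lemma~\ref{lem:ratio}(c) with $k=m-2$.

Now put $D(l)=\frac14\bigl(H(l-1)+H(l)\bigr)$ for $0\le l\le N$. This sequence is positive and convex, and $D(l)=D(N-l)$, so we may regard it as an even function on $\mathbb Z/N\mathbb Z$. Convexity of $H$ and linearity of its extension give
\begin{equation}\label{eq:DK}
\begin{gathered}
D(l)+D(l+1)\ge H(l)\ge K(l)\qquad(2\le l\le m-1),\\
D(1)+D(2)=D(m)+D(m+1)=H(1).
\end{gathered}
\end{equation}
With $T=\frac12\sum_{l=3}^{m-2}H(l)$ and $M=\sum_{l=0}^{N-1}D(l)$, direct summation gives
\begin{equation}\label{eq:mass}
D(0)=\tfrac14\,(7e_{m-2}-10e_{m-3}),\qquad M=D(0)+2H(1)+\tfrac12e_{m-2}+T .
\end{equation}

\emph{Step 2: positivity.} The cyclic second differences $\Delta(l)=D(l-1)-2D(l)+D(l+1)$ sum to zero and are nonnegative for $l\not\equiv0$. For $\omega=2\pi j/N$ with $0<j<N$, it follows that
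\[
(2-2\cos\omega)\sum_{l=0}^{N-1}D(l)\cos l\omega=\sum_{l=1}^{N-1}\Delta(l)\,(1-\cos l\omega)\ge0 .
\]
Since also $M>0$, all eigenvalues of the circulant matrix $\bigl(D(s-t)\bigr)_{s,t}$ are nonnegative. Thus the symmetric form $\langle f,g\rangle=\sum_{s,t}D(s-t)f_tg_s$ is positive semidefinite.

\emph{Step 3: the load as a convolution.} Let $q_s=\frac12(\sigma_s+\sigma_{s+1})$ for $s\in\mathbb Z/N\mathbb Z$. At a repeat $t$ we have $q_t=\sigma_t=\sigma_{t+1}$, and therefore
\[
\sum_{l\in S_t}\bigl(D(l)+D(l+1)\bigr)
=\sum_{l=0}^{N-1}\bigl(D(l)+D(l+1)\bigr)\frac{1-q_t\sigma_{t+1+l}}2
=M-q_t\sum_{l=0}^{N-1}D(l)\,q_{t+l}.
\]
We compare the left side with $\Psi_t$ using \eqref{eq:DK}. An index $2\le l\le m-1$ contributes at least as much to it as to $\Psi_t$. According as $S_t$ contains none, one or both of $1$ and $m$, the contribution of these two indices to $\Psi_t$ is larger by $0$, by $A_{m-1}-H(1)$, or by $\frac32A_{m-1}-2H(1)$. The last amount is the greatest, by \eqref{eq:H1}. Hence
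\begin{equation}\label{eq:load}
\Psi_t\le M+\tfrac32A_{m-1}-2H(1)-q_t\sum_{l=0}^{N-1}D(l)\,q_{t+l}.
\end{equation}

\emph{Step 4: averaging.} The vector $q$ vanishes except at the $d$ repeats of $w$ and possibly at $m$, where $q_m=\frac12(\sigma_m+\sigma_1)$. Write $q=f+g$, with $f$ supported on the repeats and $g$ on $\{m\}$. By Step 2,
\[
\sum_{t\text{ repeat}}q_t\sum_{l=0}^{N-1}D(l)\,q_{t+l}
=\langle f,f+g\rangle
=\langle f+\tfrac12g,\,f+\tfrac12g\rangle-\tfrac14\langle g,g\rangle
\ge-\tfrac14\,q_m^2D(0).
\]
Averaging \eqref{eq:load} over the repeats and inserting \eqref{eq:mass}, we find a repeat $t$ with
\begin{equation}\label{eq:avg}
\Psi_t\le\tfrac32A_{m-1}+T+\tfrac12e_{m-2}+\Bigl(1+\frac{q_m^2}{4d}\Bigr)D(0).
\end{equation}

\emph{Step 5: odd $m$.} If $q_m\ne0$, then $o_1=o_m$, so the number $m-1-d$ of changes of connective is even and $d\ge2$. The coefficient of $D(0)$ in \eqref{eq:avg} is therefore at most $\frac98$.

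By \eqref{eq:conv}, the terms of $2T$ with odd $l$ sum to $A_m-2A_{m-1}$. Each term with even $l$ is at most the mean of its two neighbors, so these terms sum to at most $A_m-2A_{m-1}-H(3)$. Thus $T\le A_m-2A_{m-1}-e_{m-3}$. Using \eqref{eq:amgm} and $e_{m-1}=A_{m-1}$, we obtain
\[
\Psi_t\le A_m-\tfrac12A_{m-1}+\tfrac{79}{32}e_{m-2}-\tfrac{122}{32}e_{m-3}
\le A_m-\Bigl(\frac12-\frac{6241}{15616}\Bigr)A_{m-1}.
\]
This suffices because $6241/15616<2/5$.

\emph{Step 6: even $m$.} The coefficient of $D(0)$ is at most $\frac54$. The symmetry of $H$ now exchanges odd and even $l$. By Lemma~\ref{lem:env} and \eqref{eq:conv},
\[
T=\sum_{\substack{2\le k\le m-4\\ k\text{ even}}}A_k\,e_{m-1-k}\le\kappa\,(A_m-2A_{m-1}-A_{m-2}).
\]
Insert this into \eqref{eq:avg}, and use $A_{m-2}=e_{m-2}$ and $(\kappa-1)A_m\le\frac72(\kappa-1)A_{m-1}$. The result is
\[
\Psi_t\le A_m-\bigl(2-\tfrac32\kappa\bigr)A_{m-1}+\bigl(\tfrac{43}{16}-\kappa\bigr)e_{m-2}-\tfrac{25}8e_{m-3}.
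\]
Here $2-\frac32\kappa>0.322$ and $\frac{43}{16}-\kappa<1.57$. By \eqref{eq:amgm} and $e_{m-1}\le\kappa A_{m-1}$, the last two terms total at most $(1.57^2\kappa/12.5)A_{m-1}<0.221A_{m-1}$. Hence $\Psi_t<A_m-0.101A_{m-1}$.
\end{proof}

\begin{theorem}[Maximality and stability]\label{thm:main}
Let $w$ be a positive skeleton on $n\ge1$ atoms whose word of connectives has $d$ repeats. Then
\[
\Bigl(\frac27\Bigr)^{d}a(n)\ \le\ |R(w)|\ \le\ \Bigl(\frac{34}{35}\Bigr)^{\lceil d/3\rceil}a(n).
\]
\end{theorem}
\begin{proof}
Let $m=n-1$. Applying $r(w)\ge r(w^-)$ once for each repeat leads to an alternating word of length $m-d$. So $r(w)\ge A_{m-d}\ge(2/7)^dA_m$ by Lemma~\ref{lem:ratio}(a).

For the upper bound put $\lambda=34/35$ and use induction on $m$. The case $d=0$ is the definition of $A_m$, and it covers $m\le1$. For $m=2,3,4$ we have $d\le3$, and by \eqref{eq:append} the largest counts of non-alternating words are $1,3,8$, against $A_m=2,4,10$ (see also \cite[Table 1]{turaev}).

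Let $m\ge5$ and $d\ge1$. Choose $t$ by Lemma~\ref{lem:light}, write $w=uxxv$ with $|u|=t-1$, and put $\eta=\lambda^{\lceil d/3\rceil-1}$. We claim that
\begin{equation}\label{eq:claim}
r(w)\le\eta\,\Psi_t .
\end{equation}

Every term of $\Sigma_L$ and $\Sigma_R$ is a product of the counts of two words shorter than $w$, and so is $r(u)r(v)$. In each product the two words together retain all but at most three of the pairs of consecutive letters of $w$. Their numbers of repeats $d_1,d_2$ thus satisfy $\lceil d_1/3\rceil+\lceil d_2/3\rceil\ge\lceil d/3\rceil-1$. By induction, each product is at most $\eta$ times the product of the alternating counts of the same lengths.

The term of $\Sigma_R$ whose $\bar x$ stands at position $t+1+l$ involves words of lengths $l-1$ and $m-l$, so it is at most $\eta K(l)$. The term of $\Sigma_L$ whose $\bar x$ stands at position $t-l'$ is at most $\eta K(l')=\eta K(l)$, where $l=m+1-l'$ and $t-l'\equiv t+1+l\pmod N$. The terms of the two sums thus correspond exactly to those $l\in S_t$ for which position $t+1+l$ is not virtual.

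The two virtual positions have opposite signs, so $S_t$ has exactly one further element, $l_0\in\{m-t,\,m+1-t\}$. Its weight is
\[
K(l_0)=A_{|u|+1}A_{|v|}\qquad\text{or}\qquad K(l_0)=A_{|u|}A_{|v|+1}.
\]
We use this weight to absorb the multiple of $r(u)r(v)\le\eta A_{|u|}A_{|v|}$ in Lemma~\ref{lem:defic}. There are three cases.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item \emph{At most one of $1,m$ lies in $S_t$.} Then \eqref{eq:claim} follows from \eqref{eq:plain} and $A_{|u|}A_{|v|}\le K(l_0)$.
\item \emph{Both lie in $S_t$, and $u,v$ are nonempty.} Then \eqref{eq:sharp} applies. The terms $l=1$ and $l=m$ both equal $r(w^-)$. Together with the subtracted term they give $\frac32r(w^-)\le\frac32\eta A_{m-1}$, which is their share of $\eta\Psi_t$. Lemma~\ref{lem:ratio}(a) gives $2A_{|u|}A_{|v|}\le K(l_0)$, and \eqref{eq:claim} follows.
\item \emph{Both lie in $S_t$, and $u$ or $v$ is empty.} Then a neighbor of the repeat is virtual, so $l_0\in\{1,m\}$ and $K(l_0)=A_{m-1}$. Since $A_{|u|}A_{|v|}=A_{m-2}\le K(l_0)-\frac12A_{m-1}$, inequality \eqref{eq:plain} gives \eqref{eq:claim}.
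\end{enumerate}
Finally, $\Psi_t\le A_m-\frac1{10}A_{m-1}\le\lambda A_m$ by Lemma~\ref{lem:ratio}(a), and \eqref{eq:claim} completes the induction.
\end{proof}

The theorem says that $\log\bigl(a(n)/|R(w)|\bigr)$ lies between two fixed positive multiples of $d(w)$. With Proposition~\ref{prop:gf} this gives the following at once.

\begin{corollary}[Worst case]\label{cor:worst}
For every $n\ge2$, the largest number of reading classes of a positive skeleton on $n$ atoms is $a(n)$, and only the two alternating words attain it. This maximum is asymptotic to $c_n\,\varphi^{5n/2}n^{-3/2}$. A sequence of positive skeletons $w_n$ on $n$ atoms stays within a constant factor of the maximum if and only if $d(w_n)$ is bounded. It satisfies $|R(w_n)|^{1/n}\to\varphi^{5/2}$ if and only if $d(w_n)=o(n)$.
\end{corollary}

Recall that a permutation $\pi$ is \emph{separable} if it avoids the patterns $2413$ and $3142$, and that its \emph{descent set} is $\{i:\pi_i>\pi_{i+1}\}$.

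\begin{corollary}[Separable permutations]\label{cor:sep}
Let $n\ge2$ and $I\subseteq\{1,\dots,n-1\}$. At most $a(n)$ separable permutations of length $n$ have descent set $I$. Equality holds if and only if $I$ is the set of all odd indices or the set of all even indices.
\end{corollary}
\begin{proof}
By \cite[Theorem 2.3]{flz}, the separable permutations of length $n$ correspond bijectively to the binary trees with $n-1$ nodes, labeled $\oplus$ or $\ominus$, in which no node has the label of its right child. Under this bijection $i$ is a descent exactly when the $i$-th node in in-order is labeled $\ominus$. By Proposition~\ref{prop:canon}, the number in question is $r(w)$ for the word with $o_i=\vee$ exactly when $i\in I$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Beyond the positive fragment}\label{sec:beyond}

\paragraph{Boundaries, repeated atoms, and background axioms.}
The bound $a(n)$ holds for every skeleton with $n$ occurrences of atoms and no negation or exception. Indeed, replacing each boundary by $\wedge$ can only add bracketings, and renaming the atoms apart can only separate classes. The bound also persists if some readings are declared inadmissible, or if equivalence is taken modulo a set of axioms, as in \cite[Section 5]{turaev}.

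\paragraph{Exceptions and negation.}
With exceptions but no negation tokens, the worst case is the number $C_{n-1}$ of all bracketings. This is the result of \cite{cw} on implication, because $\EXC$ is the De Morgan dual of converse implication.

Negation tokens can create arbitrarily many readings on a fixed set of atoms, but the number of classes stays bounded. A \emph{normal form} is an ordered tree on the $n$ atoms in which every gate has at least two children and the gate labels $\wedge,\vee$ alternate along each branch. Distinct normal forms compute distinct functions \cite[Lemma 7.1]{turaev}. For $n\ge2$ their number is the large Schr\"oder number $2s_{n-1}=2,6,22,90,\dots$ \cite[Proposition 7.4]{turaev}.

\begin{proposition}[Worst case with negation]\label{prop:full}
For $n\ge2$, the maximum of $|R(w)|$ over all skeletons with $n$ occurrences of atoms and any number of negation tokens is $2s_{n-1}$.
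\end{proposition}
\begin{proof}
Renaming the atoms apart, replacing $\|$ by $\wedge$, and replacing $\EXC$ by $\wedge\neg$ cannot lower the count. So let
\[
w=\neg^{b_1}a_1\;o_1\;\neg^{b_2}a_2\;\cdots\;o_{n-1}\;\neg^{b_n}a_n,\qquad o_k\in\{\wedge,\vee\}.
\]
In a reading, let $p_k$ be the number of negations above the node $o_k$. Then $a_1$ lies under $b_1$ negations, and $a_{k+1}$ lies under $p_k+b_{k+1}$ of them. Push the negations down to the atoms and merge adjacent gates with equal labels. The result is a normal form with a sign on each atom. The lowest common ancestor of $a_k$ and $a_{k+1}$ has label $o_k$ exactly when $p_k$ is even. The normal form therefore determines all the signs, and $|R(w)|\le2s_{n-1}$.

For equality take every $b_k=n-1$. Given a normal form, split its gates into binary nodes. Working down from the root, place one negation directly above the node $o_k$ whenever this is needed to give $p_k$ the parity that produces the desired label. Take its token from those preceding the leftmost atom of that node, and let all unused tokens act directly on their atoms. Every normal form is obtained in this way.

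It remains to see that the resulting functions are distinct. Two of them with the same signs come from distinct normal forms in the same literals, so they differ. Two with different signs differ as well, since both depend on every atom and they are monotone in opposite directions in some atom.
\end{proof}

\section{Conclusion}\label{sec:concl}

Among positive skeletons on $n$ atoms, exactly the alternating ones have the most reading classes, and the fraction of this maximum attained by any other skeleton decays exponentially in its number of repeats. The base $\varphi^{5/2}$ is thus the worst-case growth base of the whole positive fragment.

We close with three open problems. (1) Our proof does not pass through the increment inequality proposed in \cite[Conjecture 7.12]{turaev}, namely $r(wx)-r(w)\le A_{m+1}-A_m$ for $|w|=m$, and we have not established that inequality. (2) The constants in Theorem~\ref{thm:main} are not optimized. It would be interesting to know the best decay rate per repeat, and the second largest class count for each $n$. (3) Proposition~\ref{prop:full} uses many consecutive negation tokens. The worst case with at most one token before each atom, which is closer to written rules, remains to be found.

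\end{document}
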